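\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\C}{\mathsf{C}}
\newcommand{\Cwf}{\mathsf{C}_{\mathrm{wf}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{o_\theta}

\begin{document}

\title{A Dimension-Free Reduction for the Capacity of Amplitude-Constrained Vector Gaussian Channels with Arbitrary Channel Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vector Gaussian channel with a peak constraint on the Euclidean norm of the input and a fixed channel matrix known at both ends. For every matrix and every signal-to-noise ratio, we prove that the capacity is determined within $\eps$ nats by an explicit Gaussian channel of dimension at most $\eps^{-c}$, where $c$ is an absolute constant. Given the $\N$ singular values, the capacity and an input achieving it within $\eps$ can then be found with $O(\N\log\N)+\exp(\eps^{-c})$ real-number operations. The constant $c$ is large, so the result concerns complexity rather than practical computation. Under per-antenna constraints, a fixed additive accuracy is NP-hard to attain.
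\end{abstract}

\section{Introduction}
A transmitter whose antennas share one power amplifier must keep the norm of every input vector below a level $\A$. When the channel matrix is the identity, the optimal input lives on finitely many concentric spheres~\cite{Smith,Shamai,Rassouli}. Favano, Ferrari, Magarini, and Barletta~\cite{Favano} use the rotational symmetry to write the capacity as a one-dimensional problem, which they solve iteratively.

A general multiple-input multiple-output (MIMO) channel has no such symmetry. With $\N$ distinct singular values, the unknown is a joint law of $\N$ amplitudes. A grid for this problem is exponentially large in $\N$ and grows with the signal-to-noise ratio (SNR). We show that neither source of growth is intrinsic.

\subsection*{Contribution}
For every matrix, every $\A$, and every small $\eps$, we construct a channel of dimension at most $\eps^{-c}$ that determines the capacity within $\eps$ nats. There is no assumption on the number of antennas, the singular values, or the SNR. In particular, we cover ill-conditioned matrices and matrices with many modes at the water-filling threshold.

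This gives an approximation scheme whose cost, once the singular values are known, is $O(\N\log\N)$ plus a term that depends on $\eps$ alone. The error is additive and refers to the total capacity, not to the capacity per antenna. We obtain an $\eps$-optimal input, but we do not characterize the exact optimizer.

\subsection*{Paper Organization}
Section~\ref{S:prev} reviews related work and Sec.~\ref{S:model} normalizes the channel. The reduction is proved in Sec.~\ref{S:red} and turned into an algorithm in Sec.~\ref{S:alg}. Section~\ref{S:concl} lists open questions. Three technical lemmas are proved in the Appendix.

\subsection*{Notation}
Logarithms are natural, $\log^+=\max(\log,0)$, and $|\cdot|$ is the Euclidean norm. We write $\I$, $\h$, $\HH$, and $\D$ for mutual information, differential entropy, entropy, and divergence, and $W_1$ for the Wasserstein distance of order one. The standard real and proper complex Gaussian laws are $\mathcal N(0,1)$ and $\mathcal{CN}(0,1)$. Constants in $O(\cdot)$ are absolute.

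\section{Previous Works}\label{S:prev}
For the identity matrix, capacity bounds are given in~\cite{Thangaraj} and a numerical procedure in~\cite{Favano}. The scalar channel is now understood in great detail~\cite{Fan}. For general matrices, bounds appear in~\cite{Rassouli,Dytso,FavanoSP}. The sphere-packing bound of~\cite{FavanoSP} is tight for a fixed matrix as the SNR tends to infinity. At intermediate SNR, its reported gap reaches about three bits for $\N\le10$. General methods for computing capacity~\cite{Blahut,Arimoto,Sutter} require summation or integration over the whole input alphabet. We know of no earlier method that reaches an arbitrary prescribed accuracy, for all matrices, in time polynomial in $\N$.

Several ingredients below are borrowed. The split of the output entropy into radial and angular parts is the one used in~\cite{Favano}. Gaussian inputs conditioned on their energy are classical~\cite{Gallager}, and so is their analysis by ratios of densities~\cite{DF}. Keeping a few coordinates exactly and treating the others by a central limit theorem is a known device in theoretical computer science~\cite{Servedio,DP}.

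\section{Channel Model}\label{S:model}
Let $\Y=\Hm\X+\mathbf W$, where $\Hm\neq0$ is a complex matrix known at both ends and $\mathbf W$ has independent $\mathcal{CN}(0,2)$ entries. For $\A>0$, the capacity is
\begin{equation}
\C\triangleq\max_{|\X|\le\A}\I(\X;\Y).
\end{equation}
Let $h_1,\dots,h_\N$ be the nonzero singular values of $\Hm$. Define the water level $\mu$ by $\sum_i(\mu-2/h_i^2)^+=\A^2$. With $s_i=2/(\mu h_i^2)$, put
\begin{equation}
p_i=(1-s_i)^+,\qquad g_i=(s_i-1)^+,\qquad \nu_i=1-p_i .
\end{equation}
Mode $i$ is \emph{active} if $p_i>0$. After the singular value decomposition and a rescaling of each mode, the channel becomes
\begin{equation}\label{eq:model}
Y_i=X_i+\sqrt{\nu_i}\,Z_i,\qquad \sum_i(1+g_i)u_i\le0,
\end{equation}
where $u_i\triangleq|X_i|^2-p_i$ and the $Z_i$ are independent $\mathcal{CN}(0,1)$. We use this form from now on.

The water-filling capacity is $\Cwf=-\sum_i\log\nu_i$. The water-filling input has independent $\mathcal{CN}(0,p_i)$ entries and output law $Q=\mathcal{CN}(0,1)^{\otimes\N}$. Since $\E[|Y_i|^2-1\mid\X]=u_i$,
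\begin{equation}\label{eq:id}
\begin{aligned}
\Cwf-\I(\X;\Y)&=\N\log(\pi e)-\h(\Y)\\
&=\D(P_\Y\|Q)+\E\Lambda,
\end{aligned}
\end{equation}
where, by~\eqref{eq:model} and $p_ig_i=0$,
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq-\sum_iu_i\ \ge\ \sum_ig_iu_i\ \ge\ 0 .
\end{equation}
Our task is to evaluate $\Delta\triangleq\Cwf-\C$, the minimum of~\eqref{eq:id}.

\section{Reduction to Bounded Dimension}\label{S:red}
Put
\begin{equation}
k=\eps^{-11},\qquad L=\eps^{-9},\qquad\theta=\eps^{c_0}.
\end{equation}
We write $\oo$ for any quantity bounded in absolute value by $cL^c\theta^{1/c}$, where $c$ is absolute and does not depend on $c_0$. A sum of $k$ such terms is again $\oo$. We take the absolute constant $c_0$ so large that every $\oo$ below is at most $\eps$. We then assume that $\eps\le\eps_0$, a small absolute constant.

\subsection{The Reduced Channel}
We first need the scale on which the modes can exchange energy. Let $\tau$ be the least element of $\{1,2,4,\dots\}$ that satisfies at least one of
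\begin{align}
\sum_{i:\,g_i\le1/\tau}\nu_i&\le\tau^2,\label{eq:plus}\\
\sum_i\min(1,\tau p_i)&\le\tau^2.\label{eq:minus}
\end{align}
Condition~\eqref{eq:plus} limits the energy that can be hidden in the noise. Condition~\eqref{eq:minus} limits the energy that can be withdrawn from the active modes. Clearly $\tau\le2\sqrt\N$.

We sort the modes into groups as follows.
\begin{itemize}
\item The modes with $\nu_i\le\theta^6$ form the \emph{strong} group. Its size is $n_0\ge0$.
\item The other modes with $p_i>\theta$ form the \emph{medium} groups, according to geometric bins of ratio $1+\eps$ for $p_i/\nu_i$.
\item Among the modes with $0<p_i\le\theta$, those with $p_i\le\theta^6/\tau$ form one group and those with $p_i>\theta^{-6}/\tau$ form another. The rest are binned by $p_i$, with ratio $1+\eps^{10}$.
\item Among the inactive modes, those with $g_i\le\theta^6/\tau$ form one group and those with $g_i>\theta^{-6}/\tau$ are \emph{discarded}. The rest are binned by $g_i$, with ratio $1+\eps^{10}$.
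\end{itemize}
Groups of the last two kinds are \emph{weak}. There are $O(\eps^{-1}\log\frac1\theta)$ medium groups and at most $k$ groups in all. For a group $G_j$ of size $n_j$, let
\begin{equation*}
P_j=\sum_{i\in G_j}p_i,\quad U_j=\sum_{i\in G_j}(1-p_i^2),\quad\hat g_j=\max_{i\in G_j}g_i .
\end{equation*}
The group is \emph{large} if $n_j\ge\max(\theta^{-4},\theta^4\tau^2)$. A large strong group with $U_j\le\theta^4$ is \emph{quiet}, and for it we reset $U_j=0$. The groups that are not large are treated in one of two ways.
\begin{itemize}
\item \emph{Case I}, $\tau\le\theta^{-4}$. Their modes form a set $\mathcal E$ of size at most $k\theta^{-4}$, and $\mathcal F=\emptyset$.
\item \emph{Case II}, $\tau>\theta^{-4}$. Their modes form a set $\mathcal F$ of size at most $k\theta^4\tau^2$, and $\mathcal E=\emptyset$.
\end{itemize}

The \emph{reduced channel} has input $\xi=(b,x)$, with a real coordinate $b_j$ for each large group and a complex coordinate $x_i$ for each $i\in\mathcal E$. The variable $b_j$ stands for $\sum_{i\in G_j}u_i$. The output $\hat\Y$ has coordinates
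\begin{equation}
\hat Y_j=b_j+\sqrt{U_j}\,\hat Z_j,\qquad Y_i=x_i+\sqrt{\nu_i}\,Z_i,
\end{equation}
with independent $\hat Z_j\sim\mathcal N(0,1)$. From now on, sums over $j$ run over the large groups. The unused energy is
\begin{equation*}
\ell(\xi)=-\sum_j(1+\hat g_j)b_j-\sum_{i\in\mathcal E}(1+g_i)(|x_i|^2-p_i).
\end{equation*}
Let $\mathcal K$ be the convex set defined by
\begin{equation}\label{eq:K}
b_j\ge-P_j,\quad|b_j|\le2\tau\theta^{-4},\quad\sum_jb_j^2/n_j\le4L^2,
\end{equation}
together with $\ell\ge0$ in Case~I and $\theta\tau\le\ell\le3\theta\tau$ in Case~II. Define
\begin{equation*}
\hat\Lambda(\xi)=\begin{cases}-\sum_jb_j-\sum_{i\in\mathcal E}(|x_i|^2-p_i)&\text{in Case I,}\\ \sum_j\hat g_jb_j&\text{in Case II.}\end{cases}
\end{equation*}
Let $\hat Q$ be the product of the laws $\mathcal N(0,n_j)$ and of $\mathcal{CN}(0,1)$ for each $i\in\mathcal E$. The reduced problem is
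\begin{equation}\label{eq:red}
\hat\Delta\triangleq\inf\big\{\D(P_{\hat\Y}\|\hat Q)+\E\hat\Lambda(\xi)\big\},
\end{equation}
where the infimum is over all laws of $\xi$ on $\mathcal K$. Up to an explicit constant, the objective equals $\E f(\xi)-\h(\hat\Y)$, with the convex function
\begin{equation}\label{eq:f}
f(\xi)=\sum_j\frac{b_j^2}{2n_j}+\begin{cases}-\sum_jb_j&\text{in Case I,}\\ \sum_j\hat g_jb_j&\text{in Case II.}\end{cases}
\end{equation}

In Case~II, both~\eqref{eq:plus} and~\eqref{eq:minus} fail at $\tau/2$. By the pigeonhole principle, there are a \emph{buffer} group $G_*$ and an active \emph{supply} group $G_\circ$, possibly equal, with
\begin{equation}\label{eq:buffer}
U_*\ge\frac{\tau^2}{4k},\quad\hat g_*\le\frac3\tau,\qquad n_\circ\ge\frac{\tau^2}{4k},\quad P_\circ\ge\frac{\tau}{4k}.
\end{equation}
Both are large, and the buffer is not quiet. Let $\xi_\circ$ have $b_\circ=-\tau/(4k)$ and all other coordinates zero. Then $\xi_\circ$ satisfies~\eqref{eq:K}, $f(\xi_\circ)\le1$, and $\ell(8k\theta\,\xi_\circ)=2\theta\tau$.

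\subsection{On a Single Large Group}
Let $\Y_j$ be the output of a large group and let $T_j=|\Y_j|^2-n_j$. Given $\X$, the variable $T_j$ has mean $\sum_{G_j}u_i$ and variance
\begin{equation}\label{eq:var}
\sum_{i\in G_j}(1-p_i^2)+2\sum_{i\in G_j}\nu_iu_i .
\end{equation}
Write $\|\nu\|_j^2=\sum_{G_j}\nu_i^2$. Unless the group is quiet,
\begin{equation}\label{eq:deloc}
\|\nu\|_j\le\theta U_j,\qquad\max_{i\in G_j}\nu_i\le\theta\sqrt{U_j}.
\end{equation}
For the strong group, this follows from $\nu_i\le\theta^6$ and $U_j>\theta^4$. In any other group, the $\nu_i$ agree within a factor two and $n_j\ge\theta^{-4}$.

\begin{lem}\label{L:clt}
Let $S=\sum_ic_i|m_i+Z_i|^2$, with $c_i>0$ and $m_i\in\mathbb C$, and let $\zeta=\max_ic_i/\sqrt{\operatorname{Var}S}$. Then $S$ has a log-concave density. After standardization, its law is within $O(\sqrt\zeta)$ of $\mathcal N(0,1)$, both in $W_1$ and in the uniform distance between densities.
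\end{lem}

\begin{lem}\label{L:ent}
Let $b$ be a bounded real function of a random element $\Xi$. Let $T$ have finite variance and be independent of $\Omega$ given $\Xi$. Let $T'=b+\sigma Z$, with $\sigma>0$ and an independent $Z\sim\mathcal N(0,1)$, and let $\zeta\le1$.
\begin{enumerate}
\item[(a)] Suppose $\E|T-b|\le\zeta w$. For some grid of step $w$, a point $b'$ drawn uniformly from the cell of $b$ satisfies $\h(T|\Omega)\le\h(b'|\Omega)+O(\sqrt\zeta)$.
\item[(b)] Suppose the law of $(T-b)/\sigma$ given $\Xi$ has mean $W_1$ distance at most $\zeta$ from $\mathcal N(0,1)$. Then
\begin{align*}
\h(T|\Omega)&\le\h(T'|\Omega)+O(\zeta^{1/4}),\\
\I(\Xi;T|\Omega)&\ge\I(\Xi;T'|\Omega)-O(\zeta^{1/4}).
\end{align*}
\item[(c)] Quantizing $T'$ on any grid of step $\zeta\sigma$ lowers $\I(\Xi;T'|\Omega)$ by $O(\zeta)$.
\end{enumerate}
\end{lem}

The errors in Lemma~\ref{L:ent} do not depend on $\Omega$. This lets us treat one group at a time, whatever the other groups do. The direction of $\Y_j$ will contribute the entropy
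\begin{equation*}
a_j(b)\triangleq n_j\log(\pi e)+b-\frac{b^2+U_j}{2n_j}-\frac12\log(2\pi n_j).
\end{equation*}

\begin{lem}\label{L:group}
Let $G_j$ be large and not quiet, and let $b\ge-P_j$ and $|b|\le3L\sqrt{n_j}$. There is an input on $G_j$, with $\sum_{G_j}u_i=b$ almost surely, for which $(T_j-b)/\sqrt{U_j}$ is within $\oo$ of $\mathcal N(0,1)$ in $W_1$ and
\begin{equation}\label{eq:group}
\h(\Y_j)\ge a_j(b)+\tfrac12\log(2\pi eU_j)-e_j-\oo .
\end{equation}
Here $e_j=0$ for the strong group, $e_j=O(\eps^2\max_{G_j}p_i\nu_i)$ for a medium group, and $e_j=\eps^{20}b^2/n_j$ for a weak group.
\end{lem}

\begin{proof}[Proof of Lemmas~\ref{L:clt}--\ref{L:group}]
See the Appendix.
\end{proof}

\subsection{Lower Bound on the Capacity}
\begin{thm}\label{T:ach}
For every $\Hm$ and $\A$, we have $\Delta\le\hat\Delta+O(\eps)$. More precisely, every law on $\mathcal K$ yields a feasible input whose value in~\eqref{eq:id} exceeds that of the law in~\eqref{eq:red} by at most $O(\eps)$.
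\end{thm}
\begin{proof}
Draw $\xi$ from a law with finite objective. Send $x$ on $\mathcal E$ and zero on the discarded modes. In Case~I, put $b'=b$.

In Case~II, send on $\mathcal F$ an independent water-filling input, conditioned on $|\sum_{\mathcal F}u_i|\le\theta\tau$. By Chebyshev's inequality, this event has probability at least $1-k\theta^2$. The divergence of $\Y_{\mathcal F}$ from its law under $Q$ is therefore $\oo$, so
\begin{equation}\label{eq:free}
\h(\Y_{\mathcal F})\ge|\mathcal F|\log(\pi e)+\E\sum_{\mathcal F}u_i-\oo .
\end{equation}
Let $b'$ equal $b$, except that the buffer absorbs the remaining energy:
\begin{equation*}
b'_*-b_*=\frac{\ell(\xi)-\sum_{\mathcal F}u_i}{1+\hat g_*}\in[0,4\theta\tau].
\end{equation*}
By~\eqref{eq:buffer}, this shift is $\oo\sqrt{U_*}$ and changes $b_*^2/n_*$ by $\oo$. Moreover,
\begin{equation}\label{eq:linear}
\sum_jb_j'+\sum_{\mathcal F}u_i=-\sum_j\hat g_jb_j'=-\hat\Lambda(\xi)+\oo .
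\end{equation}

Given $\Xi=(\xi,\X_{\mathcal F})$, the large groups use independent inputs with $\sum_{G_j}u_i=b'_j$. A quiet group uses a uniform direction, and the others use Lemma~\ref{L:group}. The input satisfies~\eqref{eq:model}, because $g_i\le\hat g_j$ and $u_i\ge0$ on inactive modes.

We now replace each $\Y_j$ by $\hat Y_j$ in turn. At each step, $\Omega$ collects all the other current outputs. For a group that is not quiet,
\begin{align*}
\h(\Y_j|\Omega)&=\I(\Xi;\Y_j|\Omega)+\h(\Y_j|\Xi)\\
&\ge\I(\Xi;T_j|\Omega)+\h(\Y_j|\Xi)\\
&\stackrel{(a)}{\ge}\h(\hat Y_j|\Omega)+\E a_j(b'_j)-\E e_j-\oo,
\end{align*}
where step $(a)$ uses Lemma~\ref{L:ent}(b) and~\eqref{eq:group}.

A quiet group is treated last. Its energy is $R=P_j+b_j=n_j+b_j+O(\theta^4)$. Adding noise cannot lower entropy, so polar coordinates and Stirling's formula give
\begin{align*}
\h(\Y_j|\Omega)&\ge\h(b_j|\Omega)+\E\log\frac{\pi^{n_j}R^{n_j-1}}{\Gamma(n_j)}\\
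&=\h(\hat Y_j|\Omega)+\E a_j(b_j)+\oo .
\end{align*}

The medium groups contribute $O(\eps)$ to $\sum_je_j$, since $\int p(1-p)\,d\log\frac p{1-p}=1$. The weak groups contribute $O(\eps^{20}L^2)=O(\eps^2)$. We sum the inequalities and insert the result in the first line of~\eqref{eq:id}, using~\eqref{eq:free} and~\eqref{eq:linear} in Case~II. This gives the objective of~\eqref{eq:red} plus $O(\eps)$.
\end{proof}

\subsection{On the Energy Fluctuations of an Optimal Input}
For a capacity-achieving input, let
\begin{equation*}
m=\sup_{|c|=1}\E\Big|\sum_ic_i(|Y_i|^2-1)\Big|,\qquad K=1+m+\E\Lambda,
\end{equation*}
where $c\in\mathbb R^\N$. Jensen's inequality gives $\E|\sum_ic_iu_i|\le m|c|$. Although $\Delta$ can be arbitrarily large, $K$ is bounded in terms of $\eps$.

\begin{lem}\label{L:apriori}
We have $K\le\eps^{-2}$. If $G$ is a group, or the set of all inactive modes, then
\begin{equation}\label{eq:sets}
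\E\Big|\sum_{i\in G}u_i\Big|=O(K\tau\theta^{-3}).
\end{equation}
\end{lem}
\begin{proof}
Let $T_0$ be the sum of $|Y_i|^2-1$ over the strong group. We first prove~\eqref{eq:sets} and the same bound for $\E|T_0|$.

Suppose~\eqref{eq:plus} holds. Outside the strong group, at most $\tau^2\theta^{-6}$ modes have $g_i\le1/\tau$. By~\eqref{eq:Lambda}, the modes with $g_i>1/\tau$ have nonnegative $u_i$ summing to at most $\tau\Lambda$. This proves~\eqref{eq:sets} for every set without strong modes. The strong group follows from $\sum_iu_i=-\Lambda$. By~\eqref{eq:var}, the mean conditional variance of $T_0$ is at most $2\tau^2+2m\tau$, which gives the bound on $\E|T_0|$.

Suppose instead that~\eqref{eq:minus} holds. At most $\tau^2$ modes have $p_i\ge1/\tau$, and the other $p_i$ sum to at most $\tau$. Since $u_i\ge-p_i$, the negative part of $\sum_Gu_i$ has mean at most $(1+m)\tau$ for every set $G$. So does the positive part, because $\sum_Gu_i\le-\sum_{G^c}u_i$. Finally, $n_0\le2\tau^2$, so $\E|T_0|\le2m\tau$.

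Hence $\E|T_0|\le\rho$ for some $\rho$ with $\tau\le\rho=O(K\tau\theta^{-3})$. For $|c|=1$, let
\begin{equation*}
\psi=\tfrac12\Big|\sum_ic_i(|Y_i|^2-1)\Big|-|T_0|/\rho .
\end{equation*}
Tilt $Q$ by $\exp(\pm\frac12\sum_ic_i(|Y_i|^2-1))$. The normalizing constant is $O(1)$, and the $|Y_i|^2$ become independent exponentials with means in $[\frac23,2]$. Then $T_0$ is log-concave with variance at least $4n_0/9$, so its density is $O(n_0^{-1/2})$. Thus $\E_Qe^\psi=O(\min(1,\rho/\sqrt{n_0}))$. Using $\D(P_\Y\|Q)\ge\E\psi-\log\E_Qe^\psi$ and optimizing over $c$, we obtain
\begin{equation}\label{eq:lowD}
\Delta\ge\log^+\frac{\sqrt{n_0}}\tau+\frac K2-\log K-O\Big(\log\frac1\theta\Big).
\end{equation}
The bound on $K$ follows once we show that
\begin{equation}\label{eq:upD}
\Delta\le\log^+\frac{\sqrt{n_0}}\tau+O\Big(\eps^{-1}\log^2\frac1\theta\Big).
\end{equation}

In Case~I, condition the water-filling input on $0\le\Lambda\le1$. Before conditioning, $\Lambda$ is log-concave with mean zero and variance $V=\sum_ip_i^2$. The event therefore has probability at least a constant times $(1+V)^{-1/2}$. By~\eqref{eq:id} and data processing, $\Delta\le\frac12\log(1+V)+O(1)$. Either of~\eqref{eq:plus} and~\eqref{eq:minus} gives $V\le n_0+\tau^2\theta^{-6}$. Since $\tau\le\theta^{-4}$, we get~\eqref{eq:upD}.

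In Case~II, apply Thm.~\ref{T:ach} to the point $8k\theta\,\xi_\circ$. If the strong group is large, first add to its coordinate a variable uniform on $[0,\theta^2\tau]$. This law lives on $\mathcal K$ and has $\hat\Lambda=0$. Its divergence splits over the groups. Each weak group contributes $\oo$ and each medium group $O(\log\frac1\theta)$. A large strong group contributes at most $\log(\sqrt{n_0}/(\theta^2\tau))+O(1)$. This proves~\eqref{eq:upD}.
\end{proof}

\subsection{Upper Bound on the Capacity}
\begin{thm}\label{T:conv}
For every $\Hm$ and $\A$, we have $\hat\Delta\le\Delta+O(\eps)$.
\end{thm}
\begin{proof}
We turn an optimal input into a law on $\mathcal K$ in four steps.

\emph{1) Truncation.} Let $\beta$ list the inner products of $u$ with at most $k$ orthonormal vectors. Averaging $\E|\langle c,\beta\rangle|\le m|c|$ over a standard Gaussian $c$ gives $\E|\beta|=O(m\sqrt k)=O(\eps^{3/2}L)$. By Markov's inequality and Lemma~\ref{L:apriori}, the following hold outside an input event of probability $q=O(\eps^{3/2})$:
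\begin{equation}\label{eq:good}
\begin{gathered}
\sum_j\frac1{n_j}\Big(\sum_{G_j}u_i\Big)^2\le L^2,\quad\Big|\sum_{G_j}\nu_iu_i\Big|\le L\|\nu\|_j,\\
\Lambda\le L,\quad\Big|\sum_{\mathcal F}u_i\Big|\le L\theta^2\tau,\quad\Big|\sum_Gu_i\Big|\le\tau\theta^{-4},
\end{gathered}
\end{equation}
for all $j$ and all sets $G$ of Lemma~\ref{L:apriori}. Let $\I'$ be the mutual information of the input conditioned on~\eqref{eq:good}. With $\HH_2$ the binary entropy, $\C\le\HH_2(q)+(1-q)\I'+q\C$. Hence $\I'\ge\C-\eps$. We continue with the conditioned input.

\emph{2) Rounding of the $g_i$.} In each large inactive group, multiply $X_i$ by $\sqrt{(1+g_i)/(1+\hat g_j)}$. The receiver can simulate this by scaling $Y_i$ and adding noise, an operation that preserves $Q$. Also ignore the outputs on $\mathcal F$ and on the discarded modes. Neither change increases the divergence.

Let $b_j$ be the new value of $\sum_{G_j}u_i$, let $x=\X_{\mathcal E}$, and let $\xi=(b,x)$. The bounds on the groups in~\eqref{eq:good} still hold. In terms of the original $u_i$ and $\Lambda$,
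\begin{equation*}
\sum_j\sum_{i\in G_j}(\hat g_j-g_i)u_i\le\eps^{10}\Lambda+\frac{\theta^6}\tau\,\tau\theta^{-4}\le2\eps,
\end{equation*}
and the discarded $u_i$ sum to at most $\theta^6\tau L$. Consequently $\hat\Lambda(\xi)\le\Lambda+3\eps$ in both cases. In Case~I, we also have $\ell(\xi)\ge0$. In Case~II, $\ell(\xi)$ equals $\Lambda-\sum_j\sum_{G_j}g_iu_i\in[0,L]$ plus the sum of the $u_i$ over the ignored modes. Thus $|\ell(\xi)|\le3L\theta^2\tau$.

\emph{3) Passage to the reduced output.} The uniform direction maximizes entropy on a sphere. Replacing $\Y_j$ by $T_j$ therefore lowers the joint entropy by at most
\begin{equation}\label{eq:ang}
\E\log\frac{\pi^{n_j}(n_j+T_j)^{n_j-1}}{\Gamma(n_j)}\le\E a_j(b_j)+\oo .
\end{equation}
To verify~\eqref{eq:ang}, use Stirling's formula and $\log(1+y)\le y-y^2/2+y^3/3$. The third moment is $\E|T_j|^3=O(L^3n_j^{3/2})$. By~\eqref{eq:var}, \eqref{eq:deloc}, and~\eqref{eq:good}, the variance of $T_j$ given $\X$ is $U_j(1+\oo)$, or at most $2\theta^4$ for a quiet group.

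For groups that are not quiet, Lemmas~\ref{L:clt} and~\ref{L:ent}(b), with $\Xi=\X$, let us replace $T_j$ by $\hat Y_j$ at an entropy loss of $\oo$. For a quiet group, apply Lemma~\ref{L:ent}(a) with $w=\theta$ and redefine $b_j$ as $b'-\theta$. This lowers $b_j$ by an amount in $[0,2\theta]$ and changes $f$ by $\oo$. Altogether, the objective~\eqref{eq:red} at the law of $\xi$ is at most $\Delta+O(\eps)$.

\emph{4) Feasibility.} In Case~I, $\xi\in\mathcal K$ and the proof is complete. In Case~II, let $t=8k\theta$ and replace $\xi$ by $(1-t)\xi+t\xi_\circ$. The conditions~\eqref{eq:K} persist by convexity, and now $|\ell-2\theta\tau|\le4L\theta^2\tau$. The new point is therefore in $\mathcal K$.

The new output is distributed as $(1-t)\hat\Y$ plus a constant and independent noise. Its entropy is lower by at most $2kt$. Since $f$ is convex, $f(\xi)\ge0$, and $f(\xi_\circ)\le1$, the mean of $f$ grows by at most $t$. Both losses are $\oo$.
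\end{proof}

Theorems~\ref{T:ach} and~\ref{T:conv} together give the reduction.

\begin{cor}\label{C:red}
For every $\Hm\ne0$, every $\A>0$, and every $0<\eps\le\eps_0$,
\begin{equation}
\C=\Cwf-\hat\Delta+O(\eps),
\end{equation}
and the reduced channel has real dimension at most $3k\theta^{-4}=\eps^{-O(1)}$.
\end{cor}

\section{Evaluation of the Capacity}\label{S:alg}
\subsection{The Approximation Scheme}
We count arithmetic operations, comparisons, roundings, and evaluations of elementary functions and of the Gaussian distribution function at unit cost.

\begin{thm}\label{T:alg}
There are an absolute constant $c$ and a deterministic algorithm with the following property. Given the $\N$ nonzero singular values of any matrix $\Hm$, any $\A>0$, and any $\eps\in(0,\frac12)$, it returns $\C$ within $\eps$ and a description of a feasible input with $\I(\X;\Y)\ge\C-\eps$. It uses $O(\N\log\N)+\exp(\eps^{-c})$ operations.
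\end{thm}
\begin{proof}
It suffices to reach accuracy $O(\eps)$ for $\eps\le\eps_0$. Computing $\mu$, $\Cwf$, $\tau$, and the group data takes $O(\N\log\N)+\eps^{-O(1)}$ operations. If $\sum_ip_i\le\eps$, then $\C\le\Cwf\le2\eps$ and we return zero. Assume otherwise.

Measure each $b_j$ and $\hat Y_j$ in units of $\tau$, and split each $x_i$ into real and imaginary parts. There is then $R=\eps^{-O(1)}$ such that the dimension $d$ is at most $R$, the set $\mathcal K$ lies in $[-R,R]^d$, and $f$ is $R$-Lipschitz on $\mathcal K$.

We may also assume that $\mathcal K$ contains a ball of radius $1/R$. To find its center in Case~I, start from $x=0$ and $b_j=-\min(P_j,1)$, where $\ell\ge\eps$. In Case~II, start from $8k\theta\,\xi_\circ$. In both cases, add $\theta^{11}\tau$ to every $b_j$.

Let $a=(\eps/R)^{10}$. Call a coordinate \emph{clean} if its noise has standard deviation $\sigma\le a^2$, and \emph{noisy} otherwise. Tile $\mathbb R^d$ by cells of side $a$ along clean coordinates and $a^3$ along noisy ones. Define a discrete channel whose input letters are the cells contained in $\mathcal K$. Its output consists of:
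\begin{itemize}
\item the clean coordinates of the center of the cell;
\item each noisy coordinate of the center plus its noise, quantized with step $a\sigma$ and clipped at $\pm(R+\sigma/a)$.
\end{itemize}
Let $B$ be the maximum of its mutual information minus $\E f(\text{center})$. We claim that
\begin{multline}\label{eq:dmc}
\sup\{\h(\hat\Y)-\E f(\xi)\}=B+\sum_{\text{clean}}\log a\\
+\sum_{\text{noisy}}\tfrac12\log(2\pi e\sigma^2)+O(\eps).
\end{multline}

For the lower bound, draw a cell. Let $\xi$ be uniform along its clean coordinates and central along its noisy ones. Omitting the noise on the clean coordinates lowers the entropy, and quantization lowers the mutual information.

For the upper bound, contract any $\xi$ toward the center of the inner ball by the factor $1-\eps/R^3$. As in step~4 above, this costs $O(\eps)$. It leaves $\xi$ at distance at least $\eps/R^4$ from the boundary of $\mathcal K$. Apply Lemma~\ref{L:ent}(a) to each clean coordinate, translating $\xi$ by less than $a$ to match the grid. Apply Lemma~\ref{L:ent}(b) to move each noisy coordinate to the center of its cell, and Lemma~\ref{L:ent}(c) to quantize the output. All the cells used lie in $\mathcal K$. Clipping changes an output index by an integer of mean absolute value $O(a)$, whose entropy is $O(\sqrt a)$. These steps cost $O(da^{1/4}+Rda)=O(\eps)$ in total, which proves~\eqref{eq:dmc}.

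Both alphabets have at most $\exp(\eps^{-O(1)})$ letters. Since $\mathcal K$ is convex, its cells are found by testing their vertices. Started from the uniform law on $M$ letters, the Blahut--Arimoto iteration with a linear cost~\cite{Blahut,Arimoto} is within $(\log M)/t$ of $B$ after $t$ steps. Corollary~\ref{C:red} then gives the capacity, and Thm.~\ref{T:ach} converts the law on the cells into an input.
\end{proof}

\subsection{Comparison with Per-Antenna Constraints}
The form of the constraint is essential, as a known hardness theorem shows.

\begin{prop}
If the constraint is instead $|X_i|\le1$ at each transmit antenna, then computing the capacity of $\Y=\Hm\X+\mathbf W$ within $10^{-4}$ nats is NP-hard.
\end{prop}
\begin{proof}
Let $v=\max|\Hm\mathbf x|^2/2$ over all feasible $\mathbf x$. Approximating the maximum of a positive semidefinite Hermitian form on this set, within any constant factor better than $\pi/4$, is NP-hard~\cite{BRS}.

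Using the noise law in the dual bound shows that the capacity is at most $v$. Antipodal signaling along a maximizer achieves at least $v-v^2$. Scale $\Hm$ so that $v\le0.01$, and double $v$ until the computed capacity exceeds $0.01$. At that point $0.0099\le v\le0.021$, and the computed value gives $v$ within $4\%$.
\end{proof}

\section{Conclusion}\label{S:concl}
Under a peak constraint on the input norm, the capacity of every vector Gaussian channel reduces, within $\eps$, to a problem whose dimension is polynomial in $1/\eps$ and independent of the number of antennas and of the SNR. We have not optimized the exponents, and the scheme is not practical as it stands. It remains open whether the running time can be made polynomial in $1/\eps$, and whether the reduction extends to a fixed number of amplifiers.

\onecolumn
\section*{Appendix}
Here and in Lemma~\ref{L:apriori}, we use standard facts on log-concave densities on the line~\cite{LV}. They are closed under convolution. If the mean is zero and the variance is one, the density is at most $1$ and is at least $c$ on $[-c,c]$, for an absolute $c>0$. In particular, its mode is $O(1)$.

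\begin{proof}[Proof of Lemma~\ref{L:clt}]
The density of $|m+Z|^2$ is $e^{-x-|m|^2}I_0(2|m|\sqrt x)$ for $x>0$. It is log-concave because $I_0(2|m|\sqrt x)=\prod_r(1+4|m|^2x/j_r^2)$, where the $j_r$ are the positive zeros of the Bessel function $J_0$. Hence $S$ is log-concave.

We may assume that $\zeta$ is small. The $r$th cumulant of $S$ is $(r-1)!\sum_ic_i^r(1+r|m_i|^2)$. After standardization, it is at most $r!\,\zeta^{r-2}$ for $r\ge3$. The logarithm of the characteristic function is thus $-t^2/2+O(\zeta|t|^3)$ for $|t|\le1/(2\zeta)$. Esseen's smoothing inequality~\cite[Ch.~XVI]{Feller} shows that the distribution function is uniformly within $O(\zeta)$ of the Gaussian one. By Chebyshev's inequality, the difference at $x$ is also $O(x^{-2})$. Integrating gives $W_1=O(\sqrt\zeta)$.

Let $\varphi$ be the standardized density, $\phi$ the Gaussian density, and $w=\sqrt\zeta$. The averages of $\varphi$ over $[x-w,x]$ and $[x,x+w]$ both equal $\phi(x)+O(w)$. By unimodality, $\varphi(x)$ is at least one of them. It is also at most one of them, unless $x$ is within $w$ of the mode. In that case $\phi(x)$ is bounded below, and log-concavity gives
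\[
\varphi(x)\le\varphi(x+2w)^2/\varphi(x+4w)\le\phi(x)+O(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:ent}]
Write $[\cdot]$ for the cell index in a grid of step $w$. For a uniformly translated grid, the mean of $|[s]-[s']|$ is $|s-s'|/w$. An integer variable with mean absolute value at most $\zeta\le1$ has entropy $O(\sqrt\zeta)$. For a suitable translate, we therefore have
\[
\h(T|\Omega)\le\HH([T]\,|\,\Omega)+\log w\le\HH([b]\,|\,\Omega)+\log w+O(\sqrt\zeta),
\]
which is (a).

For the other parts, take $\sigma=1$ and $w\le1$. The logarithm of the Gaussian density varies by at most $w(|z|+w)$ on the cell containing $z$. Hence
\begin{equation}\label{eq:cell}
\log w-O(w)\le\h(T'\,|\,[T'],\Xi,\Omega)\le\h(T'\,|\,[T'],\Omega)\le\log w .
\end{equation}
This proves (c).

For (b), couple $T$ and $T'$ given $\Xi$, independently of $\Omega$, so that $\E|T-T'|\le\zeta$. Take $w=\sqrt\zeta$ and a translate of the grid for which $\HH([T]-[T'])=O(\zeta^{1/4})$. Then
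\begin{align*}
\h(T|\Omega)&\le\HH([T']\,|\,\Omega)+\log w+O(\zeta^{1/4}),\\
\I(\Xi;T|\Omega)&\ge\I(\Xi;[T']\,|\,\Omega)-O(\zeta^{1/4}),
\end{align*}
and~\eqref{eq:cell} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:group}]
We drop the index $j$. All sums run over the group, and $Q$ denotes its marginal on the group.

\emph{Weak groups.} We choose $\alpha_i\ge-p_i$ with $\sum_i\alpha_i=b$. If $b\ge0$, take $\alpha_i=b/n$. Make the same choice in the group with $p_i>\theta^{-6}/\tau$, where $|b|/n\le3L/(\theta^2\tau)\le p_i$. In the remaining cases, take $\alpha_i=bp_i/P$. In a geometric bin, this gives $\sum_i\alpha_i^2\le(1+\eps^{20})b^2/n$. In the group with $p_i\le\theta^6/\tau$, either of~\eqref{eq:plus} and~\eqref{eq:minus} gives $\sum_i\alpha_i^2\le\sum_ip_i^2\le\theta^6$. In all cases,
\begin{equation}\label{eq:alpha}
\max_i|\alpha_i|\le\theta,\qquad\sum_i\alpha_i^2\le(1+\eps^{20})\,b^2/n+\theta^6 .
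\end{equation}

Let $\X'$ have independent $\mathcal{CN}(0,p_i+\alpha_i)$ entries, and let $Q'$ be its output law. Rescale $\X'$ to a vector $\X$ of energy $s=P+b$, with $\X=0$ if $s=0$. For $s>0$, we have $\E|\X-\X'|^2\le\operatorname{Var}(|\X'|^2)/s\le2\theta$. By convexity of the divergence, $\D(P_\Y\|Q')\le4\theta$.

Put $z_i=\E|Y_i|^2/(1+\alpha_i)-1$. The Gaussian maximum entropy principle gives $\sum_i(z_i-\log(1+z_i))\le\D(P_\Y\|Q')$, so $|z|=O(\sqrt\theta)$. The energy constraint gives $\sum_i(1+\alpha_i)z_i=0$, so $|\sum_iz_i|\le|\alpha||z|=\oo$. Therefore
\[
\h(\Y)=\sum_i\big(\log(\pi e(1+\alpha_i))+z_i\big)-\D(P_\Y\|Q')\ge n\log(\pi e)+b-\tfrac12\sum_i\alpha_i^2-\oo .
\]
With~\eqref{eq:alpha} and $\log(U/n)+1-U/n\le0$, this proves~\eqref{eq:group}. Given $\X$, the variance of $T$ is $U(1+O(\theta))$, so Lemma~\ref{L:clt} gives the claim on $W_1$.

\emph{Strong and medium groups.} Let $\lambda=1+b/n=1+O(L\theta^2)$. Dividing the input and output by $\sqrt\lambda$ leads to the case $b=0$, with $\nu_i/\lambda$ in place of $\nu_i$. Since $p_i>\theta$, each $p_i$ and $\nu_i$ changes by a factor $1+\oo$, and~\eqref{eq:deloc} persists up to a factor two. Undoing the scaling adds $n\log\lambda=b-b^2/(2n)+\oo$ to the entropy. We may thus assume $b=0$.

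Put $q_i=p_i^2$, $d_i=1-q_i$, $V=\sum_iq_i$, and $J=\sum_iq_id_i$. The $p_i$ agree within a factor two, and $1/J=O(\theta^{-4})$. Let $\X$ be the water-filling input conditioned on $|\X|^2=P$. By Lemma~\ref{L:clt}, the unconditioned density of $|\X|^2$ at $P$ is $(1+\oo)/\sqrt{2\pi V}$.

Split the group into two halves. Before conditioning, the energy of each half has density $O(V^{-1/2})$. By Bayes' rule, the conditioned law of either half has density $O(1)$ with respect to its unconditioned law. It follows that, for all real vectors $c$,
\begin{equation}\label{eq:mom}
\E\Big(\sum_ic_iu_i\Big)^2=O(|c|^2),\qquad\E\Big(\sum_ic_i(|Y_i|^2-1)\Big)^2=O(|c|^2).
\end{equation}

Given $\X$, the variance of $\sum_ic_i|Y_i|^2$ is $\sum_ic_i^2d_i+2\sum_ic_i^2\nu_iu_i$. Take $c_i=1$ or $c_i=q_i$. By~\eqref{eq:deloc} and~\eqref{eq:mom}, the root mean square of the second term is $O(\theta)$ times the first term. Lemma~\ref{L:clt} then shows that $\sum_ic_i|Y_i|^2$, centered given $\X$ and divided by $(\sum_ic_i^2d_i)^{1/2}$, has mean conditional $W_1$ distance $\oo$ from $\mathcal N(0,1)$. For $c_i=1$, this is the first claim of the lemma.

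Since $\E|\Y|^2=n$, we have $\h(\Y)=n\log(\pi e)-\D(P_\Y\|Q)$. It remains to bound this divergence. Under the unconditioned law and given $\Y=\mathbf y$, the $X_i$ are independent $\mathcal{CN}(p_iy_i,p_i\nu_i)$. Thus $|\X|^2$ has conditional mean $P+M(\mathbf y)$ and conditional variance $J(\mathbf y)$, where
\[
M(\mathbf y)=\sum_iq_i(|y_i|^2-1),\qquad J(\mathbf y)=\sum_i\big(p_i^2\nu_i^2+2p_i^3\nu_i|y_i|^2\big)=J+2\sum_ip_i^3\nu_i(|y_i|^2-1).
\]
By Bayes' rule, $dP_\Y/dQ$ is the ratio of the conditional to the unconditional density of $|\X|^2$ at $P$.

Let $\omega=J^{-2}\sum_ip_i^6\nu_i^2$, which is $O(\theta^2)$ by~\eqref{eq:deloc}. By~\eqref{eq:mom}, the event $|J(\Y)/J-1|\le\sqrt\theta$ fails with probability $O(\omega/\theta)$. On this event, Lemma~\ref{L:clt} gives
\[
\frac{dP_\Y}{dQ}\le(1+\oo)\sqrt{V/J}\,\Big(e^{-M^2/(2J)}+\oo\Big).
\]
Off the event, we use $J(\mathbf y)\ge\omega J^2$ and the bound on log-concave densities. They show that the ratio is $O(\sqrt{V/J}\,(\omega J)^{-1/2})$. The excess over $\frac12\log(V/J)$ therefore adds at most $O(\frac\omega\theta\log\frac1{\omega\theta})=\oo$ to the divergence.

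Let $y_0$ be a small absolute multiple of $\log(1/\theta)$, so that $\log(e^{-y}+\oo)\le-\min(y,y_0)+\oo$. Given $\X$, the variable $M/\sqrt J$ is close in $W_1$ to a Gaussian of variance $\sigma^2=J^{-1}\sum_iq_i^2d_i\le1$. The truncated second moment of a Gaussian is smallest when its mean is zero. Hence $\E\min(M^2/(2J),y_0)\ge\sigma^2/2-\oo$, and
\[
\D(P_\Y\|Q)\le\tfrac12\log(V/J)-\tfrac12\sigma^2+\oo .
\]

Finally, let $\bar q=V/n=1-U/n$ and $\gamma=J^{-1}\sum_i(q_i-\bar q)^2$. Direct expansion gives $UV/(nJ)=1+\gamma$. Since $q\mapsto q(1-q)$ is $1$-Lipschitz on $[0,1]$, we also have $\bar q-\sigma^2=-J^{-1}\sum_i(q_i-\bar q)q_id_i\le\gamma$. Therefore
\[
\D(P_\Y\|Q)\le\tfrac12\big(\log(n/U)-1+U/n\big)+\gamma+\oo ,
\]
which is~\eqref{eq:group} with $\gamma$ in place of $e_j$. In the strong group, $\gamma\le J^{-1}\sum_id_i^2=O(\theta^6)$. In a medium group, $|q_i-\bar q|=O(\eps p_i^2\nu_i)$, so $\gamma=O(\eps^2\max_ip_i\nu_i)$.
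\end{proof}

\end{document}
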